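# Finite-Sample Lower Bounds for Solving Bellman Equations Using Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Approximation (SA) finds the fixed point of an $\ell_\infty$-contraction on $\mathbb R^d$ with factor $\gamma$ to accuracy $\delta$ using $O(\sigma^2\log(d)/((1-\gamma)^3\delta^2))$ evaluations at noise level $\sigma$ (Chen et al., 2020). This guarantee uses contraction alone, whereas Bellman operators are also monotone and convex. We show that in high dimension this extra structure does not help any algorithm in the worst case. The bound is optimal up to a universal constant for the Bellman optimality equation of the state values, even with bounded noise that is independent across coordinates. The proof hides the states in layers and bounds how fast information can travel between layers. We also give a lower bound for a limited number of actions. In contrast, for policy evaluation and for the equation of the optimal $Q$-function, the optimal number of evaluations is smaller by exactly one factor of $1/(1-\gamma)$.

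## 1 Introduction

Many methods in Reinforcement Learning (RL) solve an equation $\mathcal T(x)=x$ from unbiased noisy evaluations of $\mathcal T$. The basic method is the SA iteration $x_{k+1}=x_k+\epsilon_k(\mathcal T(x_k)-x_k+w_k)$. Chen, Maguluri, Shakkottai and Shanmugam (2020) analyzed it with a Lyapunov function built from a generalized Moreau envelope.

Suppose that $\mathcal T$ is a $\gamma$-contraction in the $\ell_\infty$-norm, that its fixed point satisfies $\|x^*\|_\infty\le R$, and that the conditional second moment of $\|w_k\|_\infty$ is at most $A+B\|x_k\|_\infty^2$. Write $H=1/(1-\gamma)$ and $\sigma^2=A+BR^2$. For $x_0=0$ and suitable diminishing stepsizes, Corollaries 2 and 3 of that paper give

$$\mathbb E\big[\|x_k-x^*\|_\infty^2\big]\le C\,\frac{(\sigma^2+R^2)H^3\log d}{k}.\tag{1}$$

Two of the three powers of $H$ are already needed for a scalar linear equation. The third comes from smoothing the norm, and there are reasons to hope that it is avoidable in RL. Bellman operators are monotone and convex, and (1) uses neither property. An algorithm may also query points far from its current estimate in order to magnify a weak signal. Finally, when sampled transitions are observed directly, control has the same horizon dependence as prediction (Azar et al., 2013). This leads to the following question, which we answer in the negative:

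*Can an algorithm that sees only noisy evaluations improve on (1) if it knows that $\mathcal T$ is the Bellman optimality operator of a Markov Decision Process (MDP)?*

**Table 1.** Number of evaluations for accuracy $\delta$, when $R\le\sigma$ and $d$ is large.

| Operators | Algorithms | Noise | Evaluations |
|---|---|---|---|
| All contractions (Chen et al., 2020) | SA | Affine second moment | $O(\sigma^2H^3\log(d)/\delta^2)$ |
| Affine (Shehu, 2026) | All | Bounded variance | $\Omega(\sigma^2H^2/\delta^2)$ |
| State values [this work] | All | Bounded, independent | $\Omega(\sigma^2H^3\log(d)/\delta^2)$ |
| State values, $m$ actions [this work] | All | Affine second moment | $\Omega(\sigma^2H^2\min(H,m)/\delta^2)$ |
| Prediction and $Q$-values [this work] | Best possible | Affine second moment | $\Theta(\sigma^2H^2\log(d)/\delta^2)$ |

We make three **main contributions**.

- **Optimality of SA for Bellman Operators.** Every factor in $(A+BR^2)H^3\log(d)/\delta^2$ is necessary, simultaneously, for all adaptive randomized algorithms (Theorem 1). This is our main result.
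- **Dependence on the Number of Actions.** With at most $m$ actions per state, $\Omega(\sigma^2H^2\min(H,m)/\delta^2)$ evaluations are needed (Theorem 2). Hence about $H$ actions already force the cubic rate.
- **Where the Bound Can Be Improved.** For the class containing the equations behind V-trace, TD$(n)$ and $Q$-learning, exactly one factor of $H$ can be saved under the same noise assumption (Theorem 3).

### 1.1 Summary of Our Techniques

This subsection is informal. Split the states at random into about $H$ layers. A state earns reward $1$ for moving to a uniformly random state of a lower layer of its choice, and nothing for moving within its own layer. Its optimal value is then roughly proportional to its layer number, so an estimate with $\delta\asymp H$ must locate the layers.

A query has nearly the same average on all undiscovered layers. These layers therefore return nearly the same answer, except for the lowest one, which differs by at most $1$. This suggests that the layers must be found one at a time, at a cost of $\sigma^2$ queries each. The total is $\sigma^2H\asymp\sigma^2H^3/\delta^2$.

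This argument works for noise with rare large jumps, and it gives Theorem 2. It fails for bounded noise. A few queries already give a guess that is slightly correlated with the lowest layer. The algorithm can multiply this guess by a large number, and the averaging in the operator turns the slight correlation into a full signal. Clipping the operator would prevent this, but would destroy convexity.

Our remedy is to let each state also buy transitions to *higher* layers, at increasing prices and in limited supply. These options are worthless at the fixed point. At a query with large fluctuations they become active, and they shift the operator's sensitivity onto layers about which the algorithm knows much less. The resulting operator cannot magnify weak information (Lemma 2). A Lyapunov argument then shows that information advances by at most a constant number of layers per $\sigma^2\log d$ queries.

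### 1.2 Related Work

Finite-sample bounds for contractive SA are surveyed by Chen and Maguluri (2026), and Wainwright (2019) studies the monotone case. Chen et al. (2020) discuss tightness through a running average of Gaussian vectors, an example that does not involve the contraction factor. Li et al. (2024) prove that $Q$-learning loses a factor of $H$ relative to the minimax rate. Their lower bound concerns that particular algorithm.

For general operators, Shehu (2026, Theorem 5.1) proves the bound $\Omega(\sigma^2H^2/\delta^2)$ using an affine family. Bravo and Contreras (2024) give a cubic upper bound for contractions. They also give a cubic lower bound for span-restricted algorithms on $\ell_1$-nonexpansive maps. Lee (2026, Section 4.1) compares recent upper and lower bounds for general $\ell_\infty$-nonexpansive maps. For exact evaluations of Bellman operators, Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds under a span condition. We are not aware of an earlier lower bound above $\sigma^2H^2/\delta^2$, apart from logarithms, that holds for Bellman operators and all algorithms.

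Stronger oracles permit faster rates. Mou et al. (2022) obtain a leading term quadratic in $H$ when one Lipschitz sample operator can be evaluated at two points. For linear off-policy equations, Chen et al. (2021) avoid smoothing by using weighted $\ell_p$-norms. Our upper bound adapts the truncated variance reduction of Jin et al. (2024).

Our lower bounds borrow several tools. Hidden ordered partitions appear in Balkanski and Singer (2018), decreasing offsets in Nemirovski (1994), and oracles that reveal progress only rarely in Arjevani et al. (2023). The functions in (4) are variants of conditional value-at-risk (Rockafellar and Uryasev, 2000). Lemma 3 combines a likelihood-ratio estimate familiar from differential privacy (Dwork et al., 2010) with the description-length argument of adaptive data analysis (Dwork et al., 2015).

Section 2 develops the lower bounds, and Section 3 treats prediction and $Q$-values. Proofs are in the appendices.

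## 2 Lower Bounds under a Bellman Optimality Operator

### 2.1 Problem Setting

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, $\gamma\in[1/2,1)$, $A,B\ge0$, $R>0$, and $\sigma^2=A+BR^2>0$. The letters $c,C$ denote positive universal constants.

An algorithm chooses queries $x_1,\dots,x_k\in\mathbb R^d$, receives $\mathcal T(x_t)+w_t$ after query $t$, and returns $\hat x$. It may be adaptive and randomized, and it knows $d,\gamma,A,B,R$. Its queries and its computation are unrestricted. Let $\mathcal F_t$ be the history up to and including the choice of $x_t$.

**Assumption 1.** The fixed point of $\mathcal T$ satisfies $\|x^*\|\le R$.

**Assumption 2.** For all $t$, $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E[\|w_t\|^2\mid\mathcal F_t]\le A+B\|x_t\|^2$.

Assumption 2 is the noise condition of Chen et al. (2020). All oracles in our lower bounds are memoryless: the law of an answer depends only on the instance and the current query.

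**Definition 1.** The class $\mathcal V$ consists of the operators

$$[\mathcal T(x)](u)=\max_{a\in\mathcal A_u}\Big\{\mathcal R(u,a)+\gamma\sum_{u'}P(u'\mid u,a)\,x(u')\Big\}$$

of MDPs with $d$ states, finite action sets and real rewards.

For a class $\mathcal C$, let $k_\delta(\mathcal C)$ be the least number of queries with which some algorithm achieves $\mathbb P(\|\hat x-x^*\|\le\delta)\ge2/3$ for every $\mathcal T\in\mathcal C$ and every oracle satisfying Assumptions 1 and 2.

### 2.2 A Family of MDPs with Hidden Layers

We work under the conditions

$$0<\delta\le\min(R,\sigma)/1200,\qquad d\ge(H\sigma/\delta)^{100}.\tag{2}$$

No constants have been optimized. Let $L=\lfloor H\rfloor\ge2$. Scaling the rewards, the queries, $R$, $\sqrt A$ and $\delta$ by a common factor does not change the problem, so we normalize $\delta=L/50$. Put

$$n=d-1,\qquad N=n^{1/16},\qquad\Lambda=\log N,\qquad h=\frac1{16L},\qquad\tau=\frac\sigma6.$$

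Then (2) implies

$$R\ge24L,\qquad\sigma\ge24L,\qquad N\ge\sigma^6.\tag{3}$$

The states are $0,1,\dots,n$. Each $u\ge1$ receives an independent uniform label $\lambda(u)\in\{1,\dots,L\}$, and layer $j$ is the set of states with label $j$. Let $\mu_j$ be the measure that puts mass $L/n$ on each state of layer $j$, and set $\mu_j=\mu_L$ for $j>L$. We write $\mu_j[g]$ for the integral of $g$, and $x_{\max}=\max_{u\ge1}x(u)$.

The set of *prices* is $\mathcal G=\{0,h,2h,\dots,L-h\}$, and the *supply* at price $r$ is

$$q(r)=2\exp\Big\{\frac\Lambda4\big(1-2^{-r}\big)\Big\}\in[2,\,2N^{1/4}].$$

Define

$$f_j(x)=\min_{z\ge x_{\max}-L}\Big\{z+\sum_{r\in\mathcal G}q(r)\,\mu_{j+\lfloor r\rfloor}\big[(x-z-r)_+\big]\Big\},\tag{4}$$

$$F_1(x)=\max\{x(0)+R,\;f_1(x)\},\qquad F_{j+1}(x)=\max\{F_j(x),\;1-2hj+f_j(x)\}\quad(1\le j<L).$$

Our operator is

$$[\mathcal T(x)](0)=-(1-\gamma)R+\gamma x(0),\qquad[\mathcal T(x)](u)=\gamma F_{\lambda(u)}(x)\quad(u\ge1).$$

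**Intuition.** The value $f_j(x)$ comes from distributing one unit of transition probability as profitably as possible. At price $r$, the measure $q(r)\mu_{j+\lfloor r\rfloor}$ is available, and at price $L$ any state can be reached. The offsets $2hj$ absorb random fluctuations between layers. State $0$ makes queries near the origin uninformative, which lets the oracle use the multiplicative part of its noise allowance.

Let $M(x)=\max\{x_{\max},\,x(0)+R\}$, which does not depend on the labels. The next lemma is proved in Appendix A.1.

**Lemma 1 (Properties of the Operator).**

1. For every labeling, $\mathcal T\in\mathcal V$ and $\|x^*\|=R$.
2. We have $M(x)-L\le F_j(x)\le M(x)+1$. If $\|x\|\le R/4$, then $F_j(x)=M(x)$ for all $j$.
3. Let $v_1=0$ and $v_{j+1}=\gamma(1-2hj+v_j)$. Then $1/8\le v_{j+1}-v_j\le1$ for $j<L$. If every $\mu_j$ has total mass at least $1/2$, then $x^*(u)=v_{\lambda(u)}$ for all $u\ge1$.

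**The oracle.** Given $x$, the oracle draws independent signs $Y(u)\in\{-1,1\}$, $u\ge1$, with means $\theta_{\lambda(u)}(x)$, where

$$\theta_j(x)=\gamma\big(F_j(x)-M(x)\big)/\tau\in[-1/4,1/4].$$

It returns coordinate $0$ exactly. In coordinate $u\ge1$ it returns $\gamma M(x)+\tau Y(u)$ if $\|x\|>R/4$, and $\gamma M(x)$ otherwise.

By Lemma 1 the answer is unbiased. The noise vanishes when $\|x\|\le R/4$ and has norm at most $\sigma/4$ elsewhere. Hence $\|w\|^2\le A+B\|x\|^2$ always holds. Note also that the answer is a known function of $x$ and $Y$.

### 2.3 Recursive Bounds for the Information between Layers

The signal that separates layers $j$ and $j+1$ is $s_j(x)=F_{j+1}(x)-F_j(x)\ge0$. Our key estimate says that this signal is small unless the query already distinguishes nearby layers. See Appendix A.2 for the proof.

**Lemma 2 (No Amplification).** Let $x\in\mathbb R^d$ and $J_1,\dots,J_{L-1}\ge0$. Suppose that for every $i$ with $J_i\le1$ and every $b\in\mathbb R$,

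$$\mu_{i+1}\{x>b\}\le e^{4\Lambda\sqrt{J_i}}\mu_i\{x>b\}+3/N.$$

Then $s_1(x)\le1$, and

$$s_{j+1}(x)\le64\max_{j\le i<L}2^{i-j}\sqrt{J_i}\qquad(1\le j\le L-2).$$

We next show that the queries of any algorithm satisfy this hypothesis. Fix a deterministic algorithm with

$$k\le2^{-15}L\Lambda\tau^2\tag{5}$$

queries, and write $x_{k+1}=\hat x$. By (3), we have $L\le N$ and $k\le\sigma^3\log N\le N$.

It is convenient to discretize the means of the signs. In the *rounded experiment*, the number $\theta_1(x_t)$ and each increment $\theta_{j+1}(x_t)-\theta_j(x_t)$ are rounded down to multiples of $n^{-2}$ before the signs are drawn. The resulting means $\theta_{j,t}$ lie in $[-1/2,1/2]$ and satisfy

$$|\theta_{j,t}-\theta_j(x_t)|\le L/n^2,\qquad0\le\theta_{j+1,t}-\theta_{j,t}\le s_j(x_t)/\tau.\tag{6}$$

Coupling the $nk$ signs makes the true and rounded experiments agree except with probability at most $kL/n\le0.01$.

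We measure the information gathered before time $t$ about the labels $i$ and $j$ by

$$J_{ij}(t)=\frac1\Lambda\sum_{t'<t}(\theta_{i,t'}-\theta_{j,t'})^2.$$

**Lemma 3 (Similarity of Layers).** In the rounded experiment, the following holds with probability at least $0.99$. For all $t\le k+1$, all labels $i,j$ with $J_{ij}(t)\le1$, and all $b\in\mathbb R$,

$$\mu_i\{x_t>b\}\le e^{4\Lambda\sqrt{J_{ij}(t)}}\mu_j\{x_t>b\}+3/N.\tag{7}$$

The proof is in Appendix A.3. Together, the two lemmas bound the drift of the Lyapunov function

$$\Phi_t=1+2^{12}\max_{1\le j<L}4^jJ_{j+1,j}(t).$$

**Proposition 1.** On the event of Lemma 3, we have for all $t\le k$:

$$\Phi_{t+1}\le\Big(1+\frac{2^{14}}{\Lambda\tau^2}\Big)\Phi_t.$$

See Appendix A.4. Thus $\Phi_t$ needs order $\sigma^2\log d$ queries to double. Because of the weights $4^j$, it must double order $H$ times before the upper layers can be told apart.

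### 2.4 Putting Together: The Finite-Sample Lower Bound

Iterating Proposition 1 gives our main result, proved in Appendix A.5.

**Theorem 1.** Suppose that (2) holds. For every algorithm that makes

$$k\le c\,\frac{(A+BR^2)\log d}{(1-\gamma)^3\,\delta^2}$$

queries, there are an operator $\mathcal T\in\mathcal V$ with $\|x^*\|=R$ and an unbiased memoryless oracle such that $\mathbb P(\|\hat x-x^*\|\le\delta)\le1/10$. Given the query $x$, the noise has independent coordinates and satisfies $\|w\|^2\le A+B\|x\|^2$ surely.

Combining this with (1) and Markov's inequality determines the query complexity.

**Corollary 1.** If (2) holds and $R\le\sigma$, then

$$c\,\frac{\sigma^2H^3\log d}{\delta^2}\le k_\delta(\mathcal V)\le C\,\frac{\sigma^2H^3\log d}{\delta^2},$$

and SA attains the upper bound.

The condition $R\le\sigma$ holds whenever $B\ge1$. Theorem 1 also explains the slow initial phase in Chen et al. (2020), whose diminishing stepsizes are shifted by order $(B+1)H^3\log d$ iterations. Take $A=0$, $B\ge1$ and $\delta=R/1200$. Then every algorithm needs order $BH^3\log d$ queries just to reduce the initial error by this constant factor.

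### 2.5 Results with a Limited Number of Actions

The operators above can be evaluated in polynomial time, but their actions are the vertices of polytopes and can be exponentially many. The simpler MDP of Section 1.1 has few actions, and gives the following result. The proof is in Appendix A.6.

**Theorem 2.** Let $m\ge3$, $B>0$ and $0<\delta\le R/48$. Suppose that

$$1\le k\le c\,\frac{\sigma^2H^2\min(H,m)}{\delta^2},\qquad d\ge CH\Big(1+\frac kB\Big)\log(2kH).$$

For every algorithm with $k$ queries, there are an operator $\mathcal T\in\mathcal V$ with at most $m$ actions per state and a memoryless oracle, satisfying Assumptions 1 and 2, such that $\mathbb P(\|\hat x-x^*\|\le\delta)<1/2$.

Unlike Theorem 1, this result has no factor $\log d$, and its noise has rare large jumps.

## 3 Implications for Reinforcement Learning

### 3.1 The Prediction Problem and the $Q$-Function

In Definition 1, the maximum is taken after the unknown affine maps. In the three applications of Chen et al. (2020), it is taken before them or is absent.

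**Definition 2.** Let $d=|\mathcal S||\mathcal A|$ for known finite sets $\mathcal S,\mathcal A$, and let $[\phi(x)](s)=\max_ax(s,a)$. The class $\mathcal Q$ consists of the operators $\mathcal T(x)=b+W\phi(x)$, where $b$ is a vector and $W$ is a matrix with $\|Wv\|\le\gamma\|v\|$ for all $v$.

This class contains the Bellman optimality operator for $Q$-functions. For $|\mathcal A|=1$ it consists of all affine $\gamma$-contractions, including the V-trace and TD$(n)$ operators with their own contraction factors.

### 3.2 Saving One Factor of the Horizon

For $v\ne0$, define $\tilde v(s,a)=Rv(s)/\|v\|$. Query $\tilde v$ and $-\tilde v$, subtract the answers, and multiply by $\|v\|/(2R)$. The result is an unbiased estimate of $Wv$ whose noise is proportional to $\|v\|$. For $v=0$, use the estimate $0$. These *difference estimates* let us run the method of Jin et al. (2024) without observing any transition.

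One epoch starts from $z_0$ with $\|z_0\|\le R$ and an error bound $\rho\le R$. Put $\eta=\rho/(4H)$ and $T=\lceil2H\rceil$, and fix a batch size $\ell$.

1. Let $g_0$ be the average of $\ell T$ answers at $z_0$.
2. For $t=0,\dots,T-1$, let $z_{t+1}$ be the coordinatewise median of $z_t-\eta$, $g_t$ and $z_t+\eta$. Obtain $g_{t+1}$ by adding to $g_t$ the average of $\ell$ difference estimates for $v=\phi(z_{t+1})-\phi(z_t)$.
3. Return $z_T$, clipped to $[-R,R]^d$.

Repeating this epoch gives the first part of the next theorem. Both parts are proved in Appendix B.

**Theorem 3.** Let $d\ge9$.

1. If $0<\delta\le R$, then $k_\delta(\mathcal Q)\le C\big(\sigma^2H^2\log(d)/\delta^2+H\log(2R/\delta)\big)$.
2. If $|\mathcal A|=1$ and $0<\delta\le\min(R,\sigma)/100$, then $k_\delta(\mathcal Q)\ge c\,\sigma^2H^2\log(d)/\delta^2$, already for Markov reward processes.

When $R\le\sigma$, the two bounds match. The MDPs in Theorem 2 also satisfy $\|Q^*\|\le R$. Taking $m=\lfloor H\rfloor+1$ therefore separates the two forms of the Bellman equation on the same MDPs. Noisy evaluations of the state-value operator require $\Omega(\sigma^2H^3/\delta^2)$ queries, while $O(\sigma^2H^2\log(dH)/\delta^2)$ noisy evaluations of the $Q$-operator suffice.

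## 4 Conclusion

In high dimension, the $\ell_\infty$ bound of Chen et al. (2020) is optimal up to a constant among all algorithms, even for Bellman optimality operators with bounded independent noise. For prediction and for $Q$-functions, it can be improved by exactly one factor of the horizon.

Two questions remain open. Our hard instances need a dimension polynomial in $H\sigma/\delta$, and we do not know whether a dimension polynomial in $H$ alone suffices. We also have no upper bound matching Theorem 2 when $m$ is much smaller than $H$.

# Appendices

We use the following inequality of Hoeffding (1963). A sum of independent variables, with ranges of lengths $c_i$, exceeds its mean by more than $y>0$ with probability at most $\exp(-2y^2/\sum_ic_i^2)$. The bound for sampling with replacement also holds for sampling without replacement.

## A Proofs of the Results in Section 2

### A.1 Proof of Lemma 1

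**Parts 1 and 2.** Consider the linear program that maximizes

$$\sum_{u\ge1}\sum_{r\in\mathcal G}\nu(u,r)\big(x(u)-r\big)+\sum_{u\ge1}\nu'(u)\big(x(u)-L\big)$$

subject to $0\le\nu(u,r)\le q(r)\mu_{j+\lfloor r\rfloor}\{u\}$, $\nu'(u)\ge0$, and all variables summing to $1$. It is feasible and bounded. Dualizing the last constraint with multiplier $z$ shows that its value is $f_j(x)$.

The feasible polytope does not depend on $x$. At each vertex, the objective is the mean of $x$ under a probability distribution, minus a constant. Hence each $\gamma F_j$ is a finite maximum of the form in Definition 1, and $\mathcal T\in\mathcal V$.

The objective in (4) is at least $z$, and it equals $x_{\max}$ at $z=x_{\max}$. Thus $x_{\max}-L\le f_j(x)\le x_{\max}$, which gives $M-L\le F_j\le M+1$. If $\|x\|\le R/4$, then $x(0)+R\ge3R/4\ge x_{\max}+1$, so $F_j(x)=x(0)+R=M(x)$.

On the set $\{-R\}\times[0,H]^n$ we have $0\le\gamma F_j\le\gamma(H+1)\le H$. So $\mathcal T$ maps this closed set into itself, and the set contains $x^*$. Since $H\le R$, we get $\|x^*\|=R$.

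**Part 3.** The increments $\Delta_j=v_{j+1}-v_j$ satisfy $\Delta_j=\gamma(\Delta_{j-1}-2h)$, with $\Delta_0=1$. Since $\gamma^H\ge1/4$, we have for $j<L$:

$$1\ge\Delta_j\ge\gamma^j-2hj\ge1/8.$$

Let $x(0)=-R$ and $x(u)=v_{\lambda(u)}$. In (4), the choice $z=v_j$ is feasible. Every term of the sum then vanishes, because the increments are at most $1$. For $z<v_j$, the term $r=0$ alone is at least $v_j-z$, because $q(0)=2$ and $\mu_j$ has mass at least $1/2$. Hence $f_j(x)=v_j$.

It follows that $F_1(x)=0$ and, by induction, $\gamma F_j(x)=v_j$ for all $j$. So $x=x^*$. ∎

### A.2 Proof of Lemma 2

Since $F_1\ge f_1$, we have $s_1\le1$. Now fix $1\le j\le L-2$. Since $F_{j+1}\ge1-2hj+f_j$,

$$s_{j+1}(x)\le\big(f_{j+1}(x)-f_j(x)-2h\big)_+.$$

With $\eta_0=64\max_{j\le i<L}2^{i-j}\sqrt{J_i}$, it therefore suffices to prove

$$f_{j+1}(x)\le f_j(x)+\eta_0+2h.\tag{8}$$

Let $z$ attain the minimum defining $f_j(x)$, and let $\eta\in[0,1]$ be a multiple of $h$. Use $z+\eta$ in the definition of $f_{j+1}(x)$, and shift the summation variable by $\eta$. Terms with shifted price at least $L$ vanish, because $x_{\max}-z\le L$. We obtain

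$$f_{j+1}(x)\le z+\eta+\sum_{r\in\mathcal G,\;r\ge\eta}q(r-\eta)\,\mu_{j+1+\lfloor r-\eta\rfloor}\big[(x-z-r)_+\big].\tag{9}$$

For a given $r$, write $i=j+\lfloor r\rfloor$. The measure in the corresponding term of (9) is either $\mu_i$ or $\mu_{i+1}$.

*Case $\eta_0\ge1$.* Take $\eta=1$. The measure is then always $\mu_i$. Since $q$ is increasing, (9) gives $f_{j+1}\le f_j+1$, which implies (8).

*Case $\eta_0<1$.* Let $\eta$ be the least multiple of $h$ with $\eta\ge\eta_0$. Then $\eta\le\min(1,\eta_0+h)$, and $J_i\le1$ for all $j\le i<L$. We claim that each term of the sum in (9) is at most

$$q(r)\,\mu_i\big[(x-z-r)_+\big]+6LN^{-3/4}.\tag{10}$$

This is immediate if the measure equals $\mu_i$, which includes the case $i\ge L$. Otherwise, integrate the hypothesis over $b\in[z+r,\,z+r+L]$ to get

$$\mu_{i+1}\big[(x-z-r)_+\big]\le e^{4\Lambda\sqrt{J_i}}\mu_i\big[(x-z-r)_+\big]+3L/N.$$

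The growth of the supply pays for the exponential factor. Indeed, using $2^\eta-1\ge\eta/2$ and $r<i-j+1$,

$$\log\frac{q(r)}{q(r-\eta)}=\frac\Lambda4\,2^{-r}(2^\eta-1)\ge\frac{\Lambda\eta}{16}\,2^{-(i-j)}\ge4\Lambda\sqrt{J_i}.$$

Together with $q\le2N^{1/4}$, this proves (10).

There are at most $16L^2$ terms, so (9) gives $f_{j+1}\le f_j+\eta+96L^3N^{-3/4}$. By (3), $1536L^4\le\sigma^4\le N^{3/4}$, so the last term is at most $h$. This proves (8). ∎

### A.3 Proof of Lemma 3

The means depend on the labels through the queries. We first treat fixed means and then take a union bound over their possible values.

**Step 1: Fixed means.** Call an array $\Theta=(\theta_{j,t})_{j\le L,\,t\le k}$ of multiples of $n^{-2}$ in $[-1/2,1/2]$ a *table*. Under the law $\mathbb P_\Theta$, the labels are independent and uniform. Given the labels, all signs $Y_t(u)$ are independent with means $\theta_{\lambda(u),t}$. We run the algorithm on these signs, so $x_t$ is a function of $Y_{<t}$.

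Fix $t$, labels $i\ne j$ with $J:=J_{ij}(t)\le1$, and a set $Z\subseteq\{1,\dots,n\}$ that is a function of $Y_{<t}$. Put $\beta=4\Lambda\sqrt J$, so that $e^\beta\le N^4$. We claim that

$$\mathbb P_\Theta\big(\mu_i(Z)>e^\beta\mu_j(Z)+3/N\big)\le2e^{-N^4/2}.\tag{11}$$

Let $p_i$ be the law of one state's signs before time $t$ when its label is $i$, and let

$$D=\big\{u:\;p_i(Y_{<t}(u))>e^\beta p_j(Y_{<t}(u))\big\}.$$

If $J=0$, then $D$ is empty. Otherwise, under $p_i$ the variable $\log(p_i/p_j)$ is a sum of independent terms. A term whose two sign means differ by $\Delta$ has a range of length at most $\frac83|\Delta|$. Its expectation is a KL divergence, which is at most the $\chi^2$ divergence and hence at most $\frac43\Delta^2$.

The squares $\Delta^2$ sum to $\Lambda J$, and $\beta\ge\frac43\Lambda J+2\Lambda\sqrt J$. Hoeffding's inequality therefore gives

$$\mathbb P_\Theta\big(u\in D\mid\lambda(u)=i\big)\le e^{-9\Lambda/8}\le1/N.$$

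So $\mu_i(D)$ is a sum of $n$ independent variables in $[0,L/n]$, and its mean is at most $1/N$. It exceeds $2/N$ with probability at most $\exp(-2n/(L^2N^2))\le e^{-N^4/2}$.

Now condition on $Y_{<t}$. The sets $Z$ and $D$ become fixed, and the labels remain independent. For $u\notin D$, the conditional probability of label $i$ is at most $e^\beta$ times that of label $j$. Hence

$$\mu_i(Z\setminus D)-e^\beta\mu_j(Z\setminus D)$$

is a sum of at most $n$ independent variables with nonpositive means and ranges of length at most $2N^4L/n$. It exceeds $1/N$ with probability at most $\exp(-n/(2N^{10}L^2))\le e^{-N^4/2}$. The two estimates prove (11).

Every set $\{u\ge1:x_t(u)>b\}$ is either $\{1,\dots,n\}$ or one of the $n$ sets $\{u\ge1:x_t(u)>x_t(u')\}$. Let $E_\Theta$ be the set of outcomes $(\lambda,Y)$ for which some instance of (7) fails, with $J_{ij}(t)$ computed from $\Theta$. Then

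$$\mathbb P_\Theta(E_\Theta)\le2(k+1)L^2(n+1)e^{-N^4/2}.$$

**Step 2: Adaptive means.** In the rounded experiment, an outcome $(\lambda,Y)$ determines the queries and hence a table $\Theta(\lambda,Y)$. The probability of this outcome is

$$L^{-n}\prod_{t,u}\frac{1+Y_t(u)\theta_{\lambda(u),t}}2=\mathbb P_{\Theta(\lambda,Y)}(\lambda,Y).$$

The probability that (7) fails somewhere is therefore at most

$$\sum_\Theta\mathbb P_\Theta(E_\Theta)\le2(n^2+1)^{kL}(k+1)L^2(n+1)e^{-N^4/2}.$$

Since $k,L\le N$ and $n=N^{16}$, this is at most $\exp(60N^2\log N-N^4/2)$. By (3), $N\ge48^6$, so the bound is below $0.01$. ∎

### A.4 Proof of Proposition 1

On the event of Lemma 3, we may apply Lemma 2 to $x_t$ with $J_i=J_{i+1,i}(t)$. This gives $4s_1(x_t)^2\le4\le4\Phi_t$ and, for $1\le j\le L-2$,

$$4^{j+1}s_{j+1}(x_t)^2\le2^{14}\max_i4^iJ_{i+1,i}(t)\le4\Phi_t.$$

By (6), each $4^jJ_{j+1,j}$ therefore increases by at most $4\Phi_t/(\Lambda\tau^2)$ at time $t$. Multiplying by $2^{12}$ gives the result. ∎

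### A.5 Proof of Theorem 1

We have $\delta=L/50$, $L\ge2H/3$, $\tau=\sigma/6$ and $\Lambda=\log(d-1)/16$. For a sufficiently small $c$, the hypothesis on $k$ thus implies (5). Fix the algorithm's internal randomness, and consider three events:

- the true and rounded experiments agree;
- the conclusion of Lemma 3 holds;
- every $\mu_j$ has total mass at least $1/2$.

The third fails with probability at most $L\exp(-n/(2L^2))\le0.01$. So all three hold with probability at least $0.97$. We show that the algorithm then fails.

Since $\Phi_1=1$, Proposition 1 and (5) give $\Phi_{k+1}\le e^{L/2}\le2^L$. Hence $\sqrt{J_{j+1,j}(k+1)}\le2^{L/2-j-6}$. Let $j_0=\lceil L/2\rceil$. By the triangle inequality in $\ell_2$,

$$\sqrt{J_{L,j_0}(k+1)}\le\sum_{j\ge j_0}2^{L/2-j-6}\le\frac1{32}.$$

Thus (7) applies to $\hat x$ with the labels $i=L$ and $j=j_0$.

By Lemma 1, $v_L-v_{j_0}\ge\lfloor L/2\rfloor/8\ge L/24>2\delta$. Let $b=(v_L+v_{j_0})/2$. If $\|\hat x-x^*\|\le\delta$, then

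$$\mu_L\{\hat x>b\}\ge1/2\qquad\text{and}\qquad\mu_{j_0}\{\hat x>b\}=0.$$

This contradicts (7), since $3/N<1/2$.

Averaged over the labels and the internal randomness, the success probability is therefore at most $0.03$. Some fixed labeling has success probability no larger than this average. ∎

### A.6 Proof of Theorem 2

Normalize $\delta=H/24$, so that $R\ge2H\ge4$. In this proof, let

$$L=\min(\lfloor H\rfloor,\,m-1)\ge\max\big\{2,\tfrac23\min(H,m)\big\}.$$

For small $c$, the hypothesis gives $k\le L\sigma^2/1280$. Put

$$p=\frac{64}{64+\sigma^2},\qquad p'=\frac1{10k},\qquad\kappa^2=\frac{p'B}{16},\qquad n=\big\lceil2\kappa^{-2}\log(20kL)\big\rceil+4.$$

For large $C$ we have $d\ge2nL+1$.

**The MDP.** Partition $\{1,\dots,d-1\}$ uniformly at random into layers $S_1,\dots,S_{L-1}$ of size $n$ and a remaining layer $S_L$, which has size at least $nL$. Let $U_i=S_{i+1}\cup\dots\cup S_L$. Write $y_j$ and $\bar y_i$ for the averages of $x$ over $S_j$ and $U_i$.

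State $0$ is as in Section 2.2. With $\alpha=(L-1)/H\le\gamma$, define for $u\in S_j$:

$$[\mathcal T(x)](u)=\max\Big\{\gamma(x(0)+R),\;(\gamma-\alpha)x(u)+\max_{l\le j}\big(\mathbf 1_{\{l<j\}}+\alpha y_l\big)\Big\}.\tag{12}$$

This operator belongs to $\mathcal V$ and has at most $L+1\le m$ actions per state. Substitution shows that $x^*(0)=-R$ and that $x^*$ equals

$$v_j=H\big(1-(1-1/L)^{j-1}\big)$$

on $S_j$. In particular, $\|x^*\|=R$. The optimal $Q$-values at states $u\ge1$ lie in $[0,H]$.

**The oracle.** The *depth* of $x$ is the largest $j\le L-1$ with $|y_j-\bar y_{j-1}|>\kappa\|x\|$, or $0$ if there is none. Let $x$ have depth $i$. For $i<j<L$,

$$|\bar y_j-\bar y_{j-1}|=\frac n{|U_j|}\,|y_j-\bar y_{j-1}|\le\frac{\kappa\|x\|}L.$$

Since also $y_L=\bar y_{L-1}$, it follows that $|y_j-\bar y_i|\le2\kappa\|x\|$ for all $j>i$.

Define $\mathcal T^+(x)$ by replacing every $y_j$ with $j>i$ by $\bar y_i$ in (12). Define $\mathcal T^-(x)$ by replacing the inner maximum in (12), for all $u\in U_i$, by $1+\alpha\max(y_1,\dots,y_i,\bar y_i)$. These two vectors differ only on $S_{i+1}$, and

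$$\|\mathcal T^+(x)-\mathcal T^-(x)\|\le1,\qquad\|\mathcal T(x)-\mathcal T^+(x)\|\le2\kappa\|x\|.$$

Given $x$ and $i$, computing $\mathcal T^-(x)$ requires only $S_1,\dots,S_i$. Computing $\mathcal T^+(x)$ also requires $S_{i+1}$.

With fresh independent Bernoulli variables $\xi,\xi'$ of means $p,p'$, the oracle returns

$$\mathcal T^-(x)+\frac\xi p\big(\mathcal T^+(x)-\mathcal T^-(x)\big)+\frac{\xi'}{p'}\big(\mathcal T(x)-\mathcal T^+(x)\big).$$

This answer is unbiased. If $\|x\|\le R/4$, the first argument of the outer maximum dominates in all three vectors, so there is no noise. Otherwise,

$$\mathbb E\|w\|^2\le\frac{2(1-p)}p+\frac{8\kappa^2\|x\|^2}{p'}=\frac{\sigma^2}{32}+\frac{B\|x\|^2}2\le A+B\|x\|^2.$$

**An ideal experiment.** Let $i_t=\min(L-1,\;\xi_1+\dots+\xi_{t-1})$. In the ideal experiment, we set every $\xi'_t$ to zero and compute the depth of $x_t$ using only indices $j\le i_t$.

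Condition on the algorithm's randomness and on all the $\xi_t$. By induction, the ideal query $x_t$ is a function of $S_1,\dots,S_{i_t}$. The same holds for $x_{k+1}=\hat x$.

For $i_t<j<L$, the layer $S_j$ is a uniform $n$-subset of $U_{j-1}$ given the earlier layers. Hoeffding's inequality gives, at the query $x_t$,

$$\mathbb P\big(|y_j-\bar y_{j-1}|>\kappa\|x_t\|\big)\le2e^{-n\kappa^2/2}\le\frac1{10kL}.$$

The true and ideal experiments agree unless one of these events occurs or some $\xi'_t=1$. They therefore agree with probability at least $0.8$.

**Failure of the ideal output.** Since $kp\le L/20$, Markov's inequality gives $i:=i_{k+1}\le(L-1)/2$ with probability at least $0.9$. In that case,

$$v_L-v_{i+1}\ge(L-1-i)\frac H{eL}\ge\frac H{4e}>2\delta.$$

Let $Z$ consist of the states of $U_i$ at which $\hat x$ is below $(v_L+v_{i+1})/2$. Success requires both $S_{i+1}\subseteq Z$ and $S_L\subseteq U_i\setminus Z$.

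Given $S_1,\dots,S_i$, the set $Z$ is fixed, and each of $S_{i+1}$ and $S_L$ is a uniform subset of $U_i$ of size at least $n$. One of $Z$ and $U_i\setminus Z$ contains at most half of $U_i$. So success has conditional probability at most $2^{-n}$. In total, the success probability is at most $0.2+0.1+1/16<1/2$, and some fixed partition satisfies the same bound. ∎

## B Proofs of the Results in Section 3

### B.1 Proof of Theorem 3, Part 1

For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Beck, 2017, Example 5.11). Take $p=2\log d$, so that $\|x\|^2\le\|x\|_p^2\le e\|x\|^2$. With Doob's maximal inequality, this gives for any martingale differences $\zeta_i\in\mathbb R^d$:

$$\mathbb P\Big(\max_t\Big\|\sum_{i\le t}\zeta_i\Big\|>\eta\Big)\le\frac{2e\log d}{\eta^2}\sum_i\mathbb E\|\zeta_i\|^2.\tag{13}$$

Consider one epoch. All queries have norm at most $R$, and $\|\phi(z_{t+1})-\phi(z_t)\|\le\eta$. The errors $g_t-\mathcal T(z_t)$ are partial sums of martingale differences, one for each query. Since $T\eta\le R$, their second moments sum to at most

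$$\frac{\sigma^2}{\ell T}+2\ell T\Big(\frac\eta{2R\ell}\Big)^2\sigma^2\le\frac{2\sigma^2}{\ell T}.$$

Choose $\ell=\lceil512e\,\sigma^2H^2\log(d)/(T\rho\delta)\rceil$. By (13), all these errors have norm at most $\eta$, except with probability $\delta/(8\rho)$.

On that event, the median update gives, for $e_t=\|z_t-x^*\|$,

$$e_{t+1}\le\max\{e_t-\eta,\;\gamma e_t+\eta\}.$$

For $t<T$ we have $\rho-t\eta\ge\rho/2$, and hence $\gamma(\rho-t\eta)+\eta\le\rho-(t+1)\eta$. If $e_0\le\rho$, induction gives $e_T\le\rho-T\eta\le\rho/2$. The final clipping does not increase the error.

Start from $0$ and run epochs with $\rho=R,R/2,\dots$ for as long as $\rho>\delta$. Over these epochs, $\sum1/\rho\le2/\delta$, so the total failure probability is at most $1/4$. An epoch uses at most $3\ell T\le C\big(\sigma^2H^2\log(d)/(\rho\delta)+H\big)$ queries. Summing proves the claim. ∎

### B.2 Proof of Theorem 3, Part 2

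This is a standard testing argument. On the states $0,\dots,d-1$, define

$$[\mathcal T_0(x)](0)=\gamma x(0),\qquad[\mathcal T_0(x)](u)=\frac RH+\gamma x(u)-\frac{x(u)-x(0)}H\quad(u\ge1).$$

For $u\ge1$, obtain $\mathcal T_u$ by adding $16\delta\,\psi_u(x)/H$ to coordinate $u$. Here $\psi_u(x)=1/2$ if $A\ge BR^2$, and $\psi_u(x)=(x(u)-x(0))/R$ otherwise.

Since $\delta\le R/16$ and $\gamma\ge1/2$, each $\mathcal T_u$ is the Bellman operator of a Markov reward process. Its fixed point is $0$ at state $0$, lies in $[R/2+4\delta,\,R]$ at state $u$, and equals $R/2$ elsewhere. A $\delta$-accurate estimate therefore identifies $u$.

The oracle returns $\mathcal T_0(x)+\frac12\sqrt{A+B\|x\|^2}\,Y$, where $Y$ consists of independent signs. Their means are zero except at $u$, where the mean is chosen to make the answer unbiased for $\mathcal T_u(x)$. This mean has absolute value at most $91\delta/(H\sigma)\le1$, and Assumption 2 holds.

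By the chain rule, the KL divergence between the transcripts under $\mathcal T_u$ and $\mathcal T_0$ is at most $k(91\delta/(H\sigma))^2$. Fano's inequality shows that success probability $2/3$ requires

$$k\Big(\frac{91\delta}{H\sigma}\Big)^2\ge\frac23\log(d-1)-\log2\ge\frac13\log(d-1).\qquad∎$$
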